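\documentclass{article}
\usepackage{amsthm, amsmath, amssymb, natbib, enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Near-minimaxity of debiased shrinkage estimators:\\ the exact exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shrinkage estimator of the mean of $X\sim N_p(\theta,I)$ is debiased if it
returns large observations unchanged. Maruyama and Takemura proved, under
regularity conditions, that spherically symmetric debiased estimators are not
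minimax. We find the exact exponential rate at which this conflict disappears
as $p$ grows. If a shrinkage estimator follows the positive-part James--Stein
rule on $\|x\|^2\le b$ and equals $X$ on $\|x\|^2\ge a$, with $p\le b<a$
proportional to $p$, its least possible excess over the minimax risk is
$\{b/(a+p)\}^{p/2}$ up to a power of $p$. For coordinatewise debiasing, as in
SCAD and MCP, the exponent is a one-dimensional Kullback--Leibler distance.
The same rates govern how little an exactly minimax estimator can move the
large observations. In particular, in growing dimension there is an exactly
minimax estimator with the oracle property.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that $X\sim N_p(\theta,I_p)$ is observed, where $p\ge3$, and that an
estimator $\hat\theta=X+g(X)$ is judged by
$R(\theta,\hat\theta)=\EE\|\hat\theta-\theta\|^2$. The minimax risk is $p$,
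the risk of $X$. Thus $\hat\theta$ is minimax if and only if
\begin{equation}\label{Delta}
 \Delta(\theta,g)=R(\theta,\hat\theta)-p
 =\EE\bigl[\|g(X)\|^2+2g(X)\cdot(X-\theta)\bigr]
\end{equation}
is nowhere positive. If $g$ is bounded and each $g_i$ is Lipschitz in $x_i$,
uniformly in the other variables, the identity of \citet{Stein} gives
\begin{equation}\label{sure}
 \Delta(\theta,g)=\EE[\hat\Delta_g(X)],\qquad
 \hat\Delta_g=\|g\|^2+2\sum_{i=1}^p\partial_ig_i .
\end{equation}
The best known minimax estimators have the form
\begin{equation}\label{phi}
 \hat\theta_\phi=\{1-\phi(\|X\|^2)/\|X\|^2\}X .
\end{equation}
The choice $\phi=p-2$ is due to \citet{JS}. It is improved by the
positive-part rule $\hat\theta_{\JS}^+$, for which $\phi(w)=\min(w,p-2)$
\citep{Baranchik}.

These estimators shrink even when the data show that the origin is a poor
guess. In contrast, SCAD \citep{FanLi} and MCP \citep{Zhang} leave large
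observations alone. \citet{MT} asked whether this feature is compatible with
minimaxity. They considered \eqref{phi} with a Lipschitz $\phi$ such that
$0<\phi(w)\le w$ on $(0,a)$ and $\phi=0$ on $[a,\infty)$. Under conditions on
$\phi'$ near $a$, they proved that the risk exceeds $p$ for large
$\|\theta\|$. Their theorem leaves open how much of either property has to be
given up in order to keep the other. We answer this question, both for their
notion of debiasing and for the coordinatewise notion under which SCAD and MCP
are used.

We consider two types of shrinkage estimators. The \emph{leak}
$\lk(\hat\theta)$ is the largest displacement of a large observation.
\begin{enumerate}[leftmargin=55pt]
\item[\textbf{Type S}] $g(x)=-\psi(x)x$ with $0\le\psi\le1$. For a cut-off
$a>0$, put $\lk(\hat\theta)=\sup\{\|g(x)\|:\|x\|^2\ge a\}$.
\item[\textbf{Type C}] $g_i(x)=-\psi_i(x)x_i$ with $0\le\psi_i\le1$. For a
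cut-off $\tau>0$, put $\lk(\hat\theta)=\max_i\sup\{|g_i(x)|:|x_i|\ge\tau\}$.
\end{enumerate}
Here $\psi$ and $\psi_i$ are arbitrary measurable functions of the whole
vector $x$, so data-driven tuning is allowed. Define the \emph{excess} and the
\emph{defect} by
\[
 \ex(\hat\theta)=\sup_\theta R(\theta,\hat\theta)-p\ \ge0,\qquad
 d(\hat\theta)=\ex(\hat\theta)+\lk(\hat\theta).
\]
The estimator is minimax when $\ex=0$, and we call it \emph{debiased} when
$\lk=0$.

Our main result, Theorem \ref{thm:main}, determines the smallest defect at
which useful shrinkage is possible. For estimators of Type S that agree with
$\hat\theta^+_{\JS}$ on $\|x\|^2\le b$, it is
\begin{equation}\label{rate.S}
 p^{O(1)}\Bigl(\frac{b}{a+p}\Bigr)^{p/2}
\end{equation}
when $p\le b<a$ are proportional to $p$. For Type C, let $\varphi$ be the
$N(0,1)$ density, let $f_G(x)=\int\varphi(x-\mu)G(\rd\mu)$ for a distribution
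$G$ on $\RR$, and put
\begin{equation}\label{D}
 D(G)=\inf_\pi\Bigl\{\int f_G\log\frac{f_G}{f_\pi}\ :\
 xf_\pi'(x)\ge0\text{ for }|x|<\tau\Bigr\},
\end{equation}
where $\pi$ ranges over distributions on $\RR$. When the coordinates of
$\theta$ are drawn from $G$, there is an all-or-nothing transition at defect
$e^{-pD(G)}$. With an exponentially smaller defect, $\|\hat\theta-X\|\to0$ in
probability. With an exponentially larger one, the estimator can
\emph{coincide}, with probability tending to one, with SCAD, MCP or any similar
rule that improves on $X$ under $G$. For sparse $\theta$ and $\tau\to\infty$
the transition occurs at $(\sqrt{2\pi e}/2\tau)^p$. In every case the optimal
rate is attained by an exactly debiased estimator, and also by an exactly
minimax one.

The closest earlier results are the following. \citet{DS} found estimators
\eqref{phi} with constant risk $p$ and $\phi(w)$ of order $w^{1-p/2}$, and
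\citet[Remark 2.1]{Maruyama} related them to the near unbiasedness of SCAD.
They are our starting point for \eqref{rate.S}. However, no pointwise bound on
$\hat\Delta_g$ for a debiased estimator can give that rate (Remark
\ref{rem:S}). \citet{ZH} and \citet{Maruyama} constructed minimax estimators
that set some coordinates to zero, but these also shrink every coordinate they
retain. \citet{LP} proved that, in fixed dimension, the oracle property of
\citet{FanLi} forces the maximal risk to diverge. Theorem \ref{thm:main} shows
that in growing dimension it need not raise the maximal risk at all. The
general problem of trading a gain on part of the parameter space against the
maximal risk goes back to \citet{HL}; see also \citet{Bickel}.

Several tools are borrowed. The lower bounds combine the expression of a Bayes
risk through the marginal density \citep{Brown} with a change of measure in
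the spirit of \citet{BL}. The construction uses a stopped product of the kind
introduced by \citet{Ville}. Part \ref{D.2} of Lemma \ref{lem:D} is a version
of the duality between e-variables and reverse information projections
\citep{GHK,LRR}. In online prediction, strategies with exponentially small
loss relative to a baseline were given by \citet{KP}.

Section \ref{sec:lower} proves a lower bound on the defect. Section
\ref{sec:constr} gives the construction for Type C. Section \ref{sec:rules}
recalls SCAD and MCP and links the construction to $D(G)$. Section
\ref{sec:main} shows that the bounds meet.

\section{A lower bound on the defect}
\label{sec:lower}
Let $\Pi$ be a proper prior on $\RR^p$ and let $m$ be the marginal density of
$X$. We call $\Pi$ \emph{outward} if
\begin{align*}
 x\cdot\nabla m(x)&\ge0\quad\text{whenever }\|x\|^2<a &&\text{(Type S)},\\
 x_i\partial_im(x)&\ge0\quad\text{whenever }|x_i|<\tau &&\text{(Type C)}.
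\end{align*}
Under such a prior the Bayes rule $x+\nabla\log m$ moves away from the origin
wherever a debiased estimator may move towards it. Write $\vol_n(a)$ for the
volume of $\{x\in\RR^n:\|x\|^2\le a\}$.

\begin{thm}\label{thm:lower}
For every estimator of either type and every outward prior,
\begin{equation}\label{lower.1}
 \int\|g\|^2m\,\rd x\le 2p\,d(\hat\theta).
\end{equation}
Consequently $d(\hat\theta)>0$ unless $\hat\theta=X$ almost everywhere. For
Type S,
\begin{equation}\label{lower.2}
 d(\hat\theta)\ge\frac{1}{4p(2p+1)\vol_p(a+p+1)}
 \int_{\|x\|^2\le a}\|g\|^2\rd x .
\end{equation}
\end{thm}

\begin{proof}
We may assume that the leak is finite, so that $g$ is bounded. Integrating
\eqref{Delta} with respect to $\Pi$ gives
\[
 \ex(\hat\theta)\ge\int\|g\|^2m\,\rd x-2\int g\cdot\nabla m\,\rd x .
\]
For Type S we have $g\cdot\nabla m\le0$ on $\|x\|^2<a$. For Type C we have
$g_i\partial_im\le0$ on $|x_i|<\tau$. Since
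$\int|\partial_im|\le\EE|X_i-\theta_i|\le1$, the rest of
$\int g\cdot\nabla m$ is at most $p\lk(\hat\theta)$. This proves
\eqref{lower.1}.

Lemma \ref{lem:prior} below provides outward priors: take $n=p$ for Type S,
and the product of $p$ copies with $n=1$, $a=\tau^2$ for Type C. As $m>0$, the
second assertion follows. Finally, \eqref{lower.2} follows from the lemma with
$\kappa=1$, because $\Pr(\chi^2_p\le p)\ge1/2$.
\end{proof}

For Type C we use \eqref{lower.1} through a change of measure. If $Q$ is a
distribution with density $f$, then for $\epsilon>0$ and any $\beta'$,
Markov's inequality under $m$ gives
\begin{equation}\label{change}
 Q(\|g\|>\epsilon)\le Q\Bigl(\frac1p\log\frac{f}{m}>\beta'\Bigr)
 +\frac{2p\,e^{p\beta'}}{\epsilon^2}\,d(\hat\theta).
\end{equation}

To construct the priors we need some facts on spherical averages. For
$x\in\RR^n$ with $\|x\|^2=w$, let $\sigma_\nu(w)$ be the average of the
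$N_n(\theta,I)$ density at $x$ over the sphere $\|\theta\|^2=\nu$. Put
$z=\sqrt{w\nu}$ and
\[
 A=I_{n/2}(z)/I_{n/2-1}(z),\qquad T=T(w,\nu)=\sqrt{\nu/w}\,A,
\]
where $I$ is the modified Bessel function and $T(w,0)=0$. The number
$A\in[0,1]$ is the mean cosine of the von Mises--Fisher distribution. Hence
the mean of $x\cdot\theta$ over either sphere, with weight proportional to
$e^{x\cdot\theta}$, equals $wT$, and
\begin{equation}\label{sigma}
 2\sigma_\nu'(w)=(T-1)\sigma_\nu(w).
\end{equation}
For $n\ge2$, the bounds of \citet{Amos} show that $A$ lies between the values
of $z/(c+\sqrt{c^2+z^2})$ at $c=n/2$ and $c=n/2-1$. Equivalently,
$A^2+(n-2)A/z\le1\le A^2+nA/z$, that is,
\begin{equation}\label{amos}
 wT^2+(n-2)T\le\nu\le wT^2+nT .
\end{equation}
The second inequality also holds for $n=1$, where $A=\tanh z$ and it reduces
to $2z\le\sinh2z$.

\begin{lemma}\label{lem:prior}
Let $n\ge1$, $a>0$, $\kappa>0$ and $\nu=a+n+\kappa$. To Lebesgue measure on
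the ball $\|\theta\|^2\le\nu$ in $\RR^n$, add $2\sqrt\nu/\kappa$ times the
surface measure of its boundary, and divide by the total mass
$C=(1+2n/\kappa)\vol_n(\nu)$. The marginal density of this prior satisfies
\[
 x\cdot\nabla m(x)\ge0,\qquad m(x)\ge \Pr(\chi_n^2\le\nu)/C
 \qquad(\|x\|^2\le a).
\]
\end{lemma}

\begin{proof}
The area of the sphere is $\Sigma=n\vol_n(\nu)/\sqrt\nu$. Apply the divergence
theorem to the ball and \eqref{sigma} to the sphere. For $w=\|x\|^2>0$ this
gives
\begin{align*}
 C\,x\cdot\nabla m
 &=\Sigma\sigma_\nu(w)\Bigl\{-\frac{wT}{\sqrt\nu}
   +\frac{2\sqrt\nu}{\kappa}w(T-1)\Bigr\}\\
 &=\frac{\Sigma\sigma_\nu(w)wT}{\sqrt\nu}
   \Bigl\{\frac{2\nu}{\kappa}\Bigl(1-\frac1T\Bigr)-1\Bigr\}.
\end{align*}
If $w\le a$, the second inequality in \eqref{amos} forces $T>1$, and then
$\nu\le(a+n)T^2$. Hence $2(1-1/T)\ge1-T^{-2}\ge\kappa/\nu$, which proves the
first claim. It follows that $m(x)\ge m(0)\ge\Pr(\chi^2_n\le\nu)/C$.
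\end{proof}

\section{A sequential construction}
\label{sec:constr}
We want to use a coordinatewise rule $x_i-u(x_i)$ when the data favor it.
Switching it on and off costs a little risk. We pay for this with a second,
very weak shrinkage, whose strength at a coordinate is proportional to the
evidence collected from the preceding coordinates.

Let $M\ge\max(2,\tau)$ and $1\le J\le M$. Consider functions $u$, $\bar r$,
$k_j$ and $h_j>0$ on $\RR$, for $j=1,\dots,J$, with the following properties.
\begin{enumerate}[label=\textbf{A.\arabic*}, leftmargin=*]
\item\label{A1} $u$ and $k_j$ vanish outside $(-\tau,\tau)$,
$0\le xu(x)\le x^2$ and $xk_j(x)\ge0$.
\item\label{A2} $u$, $\bar r$, $k_j$ and $\log h_j$ are $M$-Lipschitz and
bounded by $M$ in absolute value.
\item\label{A3} $\bar r\ge u^2-2u'$ almost everywhere.
\item\label{A4} $\EE[h_j(Y)-k_j'(Y)]\le1-1/M$ for $Y\sim N(\mu,1)$ and every
$\mu\in\RR$.
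\end{enumerate}
For $\beta>0$ put
\begin{equation}\label{xi}
 \xi(x)=\min\Bigl\{-\frac1p\sum_i\bar r(x_i),\
 \max_j\frac1p\sum_i\log h_j(x_i)-\beta\Bigr\}.
\end{equation}

\begin{thm}\label{thm:constr}
Assume \ref{A1}--\ref{A4}, $p\ge8M^{18}$ and $p\beta\ge3$. There are two
estimators of Type C with defect at most $e^{-p\beta}$, one debiased and the
other minimax, both of which equal $(x_i-u(x_i))_{i\le p}$ whenever
$\xi(x)\ge2/M$.
\end{thm}

The power of $M$ has not been optimized. We only need it to be fixed.

\begin{proof}
Put $\Lambda=e^{p\beta}$ and $c=M^{-4}$.

\emph{Step 1: a stopped product.}
Fix $j$ and a set $S$ of three indices, and let
$B_S=\{x:\max_{i\in S}|x_i|\le\tau\}$. Define
\[
 L_i=\prod_{l\le i,\ l\notin S}h_j(x_l),\qquad N=\min\{i:L_i\ge\Lambda\},
\]
with $L_0=1$ and $\min\emptyset=\infty$. Let $v_i^{S,j}=0$ for $i\in S$. For
$i\notin S$ let
\[
 v_i^{S,j}=-c\gamma_ik_j(x_i),\qquad
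 \gamma_i=\one_{B_S}\one_{\{i\le N\}}L_{i-1}/\Lambda .
\]
Note that $0\le\gamma_i\le1$ and that $\gamma_i$ does not depend on $x_i$.
Since $c^2\gamma_i^2k_j^2\le2c\gamma_i/M$, \eqref{sure} and \ref{A4} give
\[
 \Delta(\theta,v^{S,j})
 \le2c\sum_{i\notin S}\EE[\gamma_i]\,\EE[1/M-k_j'(X_i)]
 \le-2c\sum_{i\notin S}\EE[\gamma_i\{h_j(X_i)-1\}].
\]
The last sum telescopes to $\EE[\one_{B_S}(L_{N\wedge p}-1)]/\Lambda$. As
$L_{N\wedge p}\ge\Lambda\one_{\{L_p\ge\Lambda\}}$, we obtain
\begin{equation}\label{step1}
 \Delta(\theta,v^{S,j})\le\frac{2c}{\Lambda}\Pr(B_S)
 -2c\Pr(B_S\cap\{L_p\ge\Lambda\}).
\end{equation}

\emph{Step 2: removing the positive term.}
For the debiased estimator we keep $v^{S,j}$ as it is. For the minimax
estimator we redefine its three coordinates in $S$ as
\[
 v_i^{S,j}=-\frac{\epsilon x_i}{M^2+w},\qquad
 w=\sum_{l\in S}x_l^2,\qquad \epsilon=\frac{8cM^2}{\Lambda}\le1 .
\]
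They are bounded by $\epsilon/(2M)\le1/\Lambda$, and their contribution to
$\hat\Delta$ is
\[
 \frac{\epsilon^2w-2\epsilon(3M^2+w)}{(M^2+w)^2}
 \le-\frac{\epsilon}{M^2+w}\le-\frac{2c}{\Lambda}\one_{B_S}.
\]
This cancels the first term in \eqref{step1}.

In either version, let $v$ be the average of $v^{S,j}$ over all $(S,j)$. Let
$F(x)$ be the proportion of pairs $(S,j)$ for which $x\in B_S$ and
$L_p\ge\Lambda$. By convexity of the loss,
\begin{equation}\label{step2}
 \Delta(\theta,v)\le e_0-2c\,\EE[F(X)].
\end{equation}
In the debiased version $e_0=2c/\Lambda\le1/\Lambda$ and the leak is zero. In
the minimax version $e_0=0$ and the leak is at most $1/\Lambda$. Since
$k_j(0)=0$, we have $|k_j(x)|\le M|x|$, and so $X+v$ is of Type C. Moreover
$|v_i|\le1$, and $v_i$ is $cM$-Lipschitz in $x_i$.

\emph{Step 3: switching.}
Put $U=(-u(x_i))_{i\le p}$, $\chi=\min\{1,(M\xi-1)_+\}$ and
\[
 g=(1-\chi^2)v+\chi^2U .
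\]
Then $X+g$ is of Type C, its leak is at most that of $X+v$, and $g=U$ when
$\xi\ge2/M$. We have $|\partial_i\chi|\le M^2/p$. Also $|U_i-v_i|\le M$,
because $U_i$ and $v_i$ have the same sign. Therefore
\[
 \hat\Delta_g\le\hat\Delta_v+\chi^2(\hat\Delta_U-\hat\Delta_v)+4M^3\chi .
\]
Here $-\hat\Delta_v\le2cMp\le p/(2M)$, and \ref{A3} gives
$\hat\Delta_U\le-p/M$ on $\{\chi>0\}$. Hence, almost everywhere,
\begin{equation}\label{step3}
 \hat\Delta_g-\hat\Delta_v\le-\frac{p}{2M}\chi^2+4M^3\chi
 \le\frac{8M^7}{p}\one_{\{\chi>0\}} .
\end{equation}

Suppose that $\chi(x)>0$, that is, $\xi(x)>1/M$. We have $\bar r\ge-M$, and
$\bar r\ge0$ outside $[-\tau,\tau]$. So at least $p/M^2\ge10$ coordinates of
$x$ lie in $[-\tau,\tau]$, and $x\in B_S$ for a proportion at least
$1/(2M^6)$ of the sets $S$. Further, for some $j$,
\[
 \sum_i\log h_j(x_i)\ge p\beta+p/M\ge p\beta+3M,
\]
and for this $j$ we have $L_p\ge\Lambda$ for every $S$. Thus
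$2cF(x)\ge M^{-11}\ge8M^7/p$. By \eqref{sure}, \eqref{step2} and
\eqref{step3}, we conclude that $\Delta(\theta,g)\le e_0$ for all $\theta$.
\end{proof}

\section{Thresholding rules and the exponent}
\label{sec:rules}
By a \emph{thresholding rule} with cut-off $\tau$ we mean $t(x)=x-u(x)$, where
$u$ is Lipschitz, is continuously differentiable except at finitely many
points, and satisfies \ref{A1}. We write $t(X)=(t(X_i))_{i\le p}$. SCAD and
MCP are the rules with $\tau=\alpha\lambda$ whose odd functions $u$ are given,
for $x\ge0$, by
\begin{align*}
 u_{\mathrm{SCAD}}(x)&=\min\{x,\ \lambda,\ (\alpha\lambda-x)_+/(\alpha-2)\},
 &&\alpha>2,\\
 u_{\mathrm{MCP}}(x)&=\min\{x,\ (\alpha\lambda-x)_+/(\alpha-1)\},&&\alpha>1 .
\end{align*}
For both rules $u(x)=x$ on $[-\lambda,\lambda]$, $|u|\le\lambda$ and
$|u'|\le\ell$, where $\ell$ depends only on $\alpha$.

Put $r=u^2-2u'$, with $r=0$ at the exceptional points. By \eqref{sure},
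\begin{equation}\label{risk.t}
 R(\theta,t)=p+\sum_i\EE[r(X_i)].
\end{equation}
We say that $t$ \emph{improves on $X$ under $G$} if $\int rf_G<0$, which means
that its one-dimensional Bayes risk under $G$ is less than $1$. The functions
\begin{equation}\label{majorant}
 \bar r_M(x)=\sup_y\{r(y)-M|x-y|\}
\end{equation}
are $M$-Lipschitz and bounded by $\sup|r|$. They decrease to $r$ almost
everywhere as $M\to\infty$.

The priors in \eqref{D} are the one-dimensional outward priors. The next lemma
shows that they are the only obstruction to condition \ref{A4}. Let
$\bar\RR=\RR\cup\{\infty\}$ be the one-point compactification. Let
$\mathcal P$ be the convex cone of pairs $(h,k)$ of Lipschitz functions such
that $h$ is positive and equals a constant $h(\infty)$ outside a compact set,
$xk(x)\ge0$, and $k=0$ outside $(-\tau,\tau)$. The function
\[
 H_{h,k}(\mu)=\EE[h(Y)-k'(Y)],\qquad Y\sim N(\mu,1),
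\]
extends continuously to $\bar\RR$, with $H_{h,k}(\infty)=h(\infty)>0$.

\begin{lemma}\label{lem:D}
Let $G$ be a distribution on $\RR$.
\begin{enumerate}
\item\label{D.1} $D(G)$ is finite. It is positive if some thresholding rule
improves on $X$ under $G$.
\item\label{D.2} If $\beta<D(G)$, there is $(h,k)\in\mathcal P$ with
$\max H_{h,k}<1$ and $\int f_G\log h>\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_0$ put mass $1/2$ at each of $\pm(\tau+2)$, so that $f_{\pi_0}''>0$
on $[-\tau,\tau]$. Let $\tilde G$ be the symmetrization of $G$, and put
$\pi=(1-\epsilon)\pi_0+\epsilon\tilde G$. For small $\epsilon>0$ the density
$f_\pi$ is even and convex on $[-\tau,\tau]$, so $\pi$ is outward. Since
$f_\pi\ge\epsilon f_G/2$, we get $D(G)\le\log(2/\epsilon)$. Next, every
outward $\pi$ satisfies $\int rf_\pi=\int u^2f_\pi+2\int uf_\pi'\ge0$. If
$\int rf_G<0$, then $\int|f_G-f_\pi|\ge|\int rf_G|/\sup|r|$, and Pinsker's
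inequality completes the proof of Part \ref{D.1}.

For a probability measure $\pi$ on $\bar\RR$ and $(h,k)\in\mathcal P$, put
\[
 \Psi(\pi;h,k)=\int f_G\log h+1-\int H_{h,k}\,\rd\pi .
\]
This is concave in $(h,k)$. It is affine and weakly continuous in $\pi$, which
ranges over a compact convex set. Under these conditions the minimax theorem
of \citet{KyFan} gives $\sup_{h,k}\min_\pi\Psi=\min_\pi\sup_{h,k}\Psi$.

Fix $\pi$ and let $f_\pi=\int_\RR\varphi(\cdot-\mu)\pi(\rd\mu)$. Then
\[
 \int H_{h,k}\,\rd\pi=\int hf_\pi+h(\infty)\pi\{\infty\}+\int kf_\pi' .
\]
If $xf_\pi'(x)<0$ for some $|x|<\tau$, the supremum of $\Psi$ over $k$ is
infinite. Otherwise take $k=0$. The functions $\log h$ are uniformly dense in
$C(\bar\RR)$. By the variational formula for relative entropy, the supremum of
$\Psi$ over $h$ is therefore the Kullback--Leibler divergence of $f_G\,\rd x$
with respect to $f_\pi\,\rd x+\pi\{\infty\}\delta_\infty$. It is infinite if
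$\pi(\RR)=0$. If $\pi(\RR)>0$, it is at least $D(G)-\log\pi(\RR)$, because
$\pi$ conditioned on $\RR$ is outward. In all cases $\sup_{h,k}\Psi\ge D(G)$.

Hence some $(h,k)$ satisfies $\int f_G\log h+1-H_*>\beta$, where
$H_*=\max H_{h,k}>0$. Since $1-H_*\le-\log H_*$, Part \ref{D.2} follows on
dividing $(h,k)$ by a number slightly larger than $H_*$.
\end{proof}

\section{Main result}
\label{sec:main}
We let $p\to\infty$ and treat three cases.
\begin{enumerate}[label=\textbf{Case \arabic*}, leftmargin=*]
\item\label{ca1} Type S, where $p\le b<a$ and the ratios $a/p$, $b/p$ are
fixed.
\item\label{ca2} Type C, where $\tau$ and the thresholding rule $t$ are fixed.
\item\label{ca3} Type C, where $t$ is SCAD or MCP with fixed $\alpha$,
$\tau=\alpha\lambda\to\infty$ and $\tau=p^{o(1)}$.
\end{enumerate}

\medskip
Consider \ref{ca1}, and put $q=p/2$. Suppose that
$\hat\theta=\hat\theta_{\JS}^+$ on $\|x\|^2\le b$. For large $p$, we have
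$\|g\|^2=\min\{w,(p-2)^2/w\}\ge1$ when $w=\|x\|^2\in[b/2,b]$. Thus
\begin{equation}\label{energy}
 \int_{\|x\|^2\le b}\|g\|^2\rd x\ge\vol_p(b)/2,
\end{equation}
and \eqref{lower.2} gives
\begin{equation}\label{S.lower}
 d(\hat\theta)\ge\frac{1}{8p(2p+1)}\Bigl(\frac{b}{a+p+1}\Bigr)^{q}.
\end{equation}

For the upper bound, continue $\hat\theta_{\JS}^+$ by the factor of
\citet{DS}:
\[
 \phi_1(w)=\begin{cases}\min(w,p-2)&w\le b,\\
 2(p-2)/\{1+(w/b)^{q-1}\}&w>b.\end{cases}
\]
For \eqref{phi} the quantity $\hat\Delta$ equals
$\phi\{\phi-2(p-2)\}/w-4\phi'$. For $\phi_1$ it is negative on $w<b$ and zero
on $w>b$, so $\hat\theta_{\phi_1}$ is minimax. We now \emph{increase} the
shrinkage just before the cut-off. Let $\omega$ be the continuous function
equal to $1$ on $[0,a-3]$, to $\omega_*=24a+1$ on $[a-2,a-1]$ and to $0$ on
$[a,\infty)$, and linear on the two remaining intervals. Put
$\phi=\omega\phi_1$. For large $p$ we have $a-3\ge b$, and $\phi_1$ is
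exponentially small on $[a-3,\infty)$, so that
\begin{equation}\label{small}
 (\omega+1)\phi_1/w\le1/(3a)\qquad(w\ge a-3).
\end{equation}
In particular $\phi$ is Lipschitz and $0<\phi\le w$ on $(0,a)$. Thus
$\hat\theta_\phi$ belongs to the class of \citet{MT}.

Let $W=\|X\|^2$, $\nu=\|\theta\|^2$, and let $T$ be as in Section
\ref{sec:lower} with $n=p$. Since $\EE[X\cdot\theta\mid W]=WT$, \eqref{Delta}
becomes
\begin{equation}\label{risk.T}
 R(\theta,\hat\theta_\phi)-p=\EE[\phi(W)^2/W-2\phi(W)(1-T)].
\end{equation}
Subtracting the same expression for $\phi_1$, which is nonpositive, we get
\[
 R(\theta,\hat\theta_\phi)-p\le\EE[\Gamma(W)],\qquad
 \Gamma=(\omega-1)\phi_1\{(\omega+1)\phi_1/w-2(1-T)\}.
\]
The function $\Gamma$ vanishes on $[0,a-3]$. Put $\nu_1=a+p-6$.

Suppose that $\nu\le\nu_1$. For $w\ge a-3$, the first inequality in
\eqref{amos} gives $w(1-T^2)+(p-2)(1-T)\ge1$. Hence $T<1$ there, and
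$1-T\ge1/(3a)$ on $[a-3,a]$. Together with \eqref{small}, this shows that
\[
 \Gamma\le-\frac{(\omega-1)\phi_1}{3a}\ \text{ where }\omega\ge1,\qquad
 \Gamma\le2\phi_1(1-T)\ \text{ where }\omega<1 .
\]
The density $f_W$ of $W$ is proportional to $w^{q-1}\sigma_\nu(w)$. So
$K(w)=(p-2)(b/w)^{q-1}f_W(w)$ is proportional to $\sigma_\nu$. On
$[a-3,\infty)$ we have $K\le\phi_1f_W\le2K$ and, by \eqref{sigma},
$2K'=-(1-T)K<0$. Therefore
\begin{align*}
 \EE[\Gamma(W)]&\le-8\int_{a-2}^{a-1}K\,\rd w+4\int_{a-1}^\infty(1-T)K\,\rd w\\
 &\le-8K(a-1)+8K(a-1)=0 .
\end{align*}

Suppose next that $\nu>\nu_1$. On $[a-3,\infty)$ we have $T\le\sqrt\nu$ and
$\phi_1\le2p(b/w)^{q-1}$, so $|\Gamma|\le10p\,\omega_*\sqrt\nu\,(b/w)^{q-1}$.
Since $\|x\|^{2-p}$ is superharmonic, $\EE[W^{1-q}]\le\nu^{1-q}$. For $p\ge5$
the two ranges of $\nu$ combine to give
\begin{equation}\label{S.upper}
 R(\theta,\hat\theta_\phi)-p\le
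 \varepsilon\,\frac{\nu_1}{\nu}\,\one_{\{\nu>\nu_1\}},\qquad
 \varepsilon=10p\,\omega_*\sqrt{\nu_1}\Bigl(\frac{b}{\nu_1}\Bigr)^{q-1}.
\end{equation}
Both $\varepsilon$ and the bound \eqref{S.lower} have the form \eqref{rate.S}.

To obtain a minimax estimator, take
$(1-\eta)\hat\theta_\phi+\eta\hat\theta_{\JS}^+$ with
$\eta=2\nu_1\varepsilon/(p-2)^2$, which is less than $1$ for large $p$. We
have
\[
 R(\theta,\hat\theta_{\JS}^+)-p\le-(p-2)^2\EE[1/W]\le-(p-2)^2/(p+\nu),
\]
and $p+\nu\le2\nu$ for $\nu>\nu_1$. By convexity and \eqref{S.upper}, the
combination is minimax. It equals $\hat\theta^+_{\JS}$ on $\|x\|^2\le b$, and
its leak $\eta(p-2)/\sqrt a$ again has the form \eqref{rate.S}.

\medskip
Consider \ref{ca2}, and fix $\beta>0$. Suppose that $D(G)<\beta$. Choose an
outward $\pi$ and a number $\beta'$ with
$\int f_G\log(f_G/f_\pi)<\beta'<\beta$. Apply \eqref{change} with
$f=\prod_if_G(x_i)$ and $m=\prod_if_\pi(x_i)$. The first term tends to zero by
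the law of large numbers. The second does so whenever
$d(\hat\theta)\le e^{-p\beta}$.

For the converse, consider the pairs in $\mathcal P$ with $\max H_{h,k}<1$.
Since $C(\bar\RR)$ is separable, there is a sequence of such pairs whose
functions $\log h$ are uniformly dense among those of all such pairs. Apply
Theorem \ref{thm:constr} with $M=\log p$, with $\bar r=\bar r_M$ from
\eqref{majorant}, and with those of the first $\lfloor M\rfloor$ pairs that
satisfy \ref{A2} and \ref{A4}. Each pair in the sequence is used for all large
$p$, and the resulting estimators do not depend on $G$.

Suppose that $D(G)>\beta$ and that $t$ improves on $X$ under $G$. By Lemma
\ref{lem:D}, some pair $(h,k)$ in the sequence has $\int f_G\log h>\beta$. By
dominated convergence, some $M_0$ has $\int\bar r_{M_0}f_G<0$. Let the
empirical distribution of $\theta_1,\dots,\theta_p$ converge weakly to $G$.
Then, by Chebyshev's inequality, $p^{-1}\sum_i\log h(X_i)$ and
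$p^{-1}\sum_i\bar r_{M_0}(X_i)$ converge in probability to these two
integrals. As $\bar r_M\le\bar r_{M_0}$ for large $p$, we obtain
$\Pr(\xi(X)\ge2/M)\to1$.

\medskip
Consider \ref{ca3}. Put $D_p=\log(2\tau/\sqrt{2\pi e})$ and fix $\eta>0$. Let
$\pi$ be the prior of Lemma \ref{lem:prior} with $n=1$, $a=\tau^2$ and
$\kappa=\tau$, so that $C=2\tau\{1+o(1)\}$. Then $f_\pi\ge\{1-o(1)\}/(2\tau)$
on $[-\tau,\tau]$. For $|x|>\tau$, the part of $\pi$ between $0$ and
$\tau\operatorname{sign}(x)$ gives
$f_\pi(x)\ge\tau\varphi(x)/C\ge\varphi(x)/3$. Hence, uniformly in $x$,
\[
 \log\frac{\varphi(x)}{f_\pi(x)}\le\log\frac{2\tau}{\sqrt{2\pi}}
 -\frac{x^2}{2}\one_{\{|x|\le\tau\}}+o(1).
\]
At $\theta=0$, the average of the right side over $X_1,\dots,X_p$ is
$D_p+o_P(1)$. So \eqref{change} with $\beta'=D_p+\eta/2$ shows that
$\|g(X)\|\to0$ in probability if $d(\hat\theta)\le e^{-p(D_p+\eta)}$.

For the converse, let $\Phi$ be the $N(0,1)$ distribution function and define
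\[
 k_0(x)=\Bigl\{\tau\frac{2\Phi(x)-1}{2\Phi(\tau)-1}-x\Bigr\}
 \one_{\{|x|\le\tau\}} .
\]
This odd function is concave on $[0,\tau]$ and vanishes at $0$ and $\tau$, so
$xk_0(x)\ge0$. Moreover $2\tau\varphi-k_0'\le1$ almost everywhere, where for
$|x|>\tau$ we use $2\tau\varphi(\tau)<1$. Take $J=1$, $M=\tau^2$,
$\beta=D_p-\eta$ and
\begin{gather*}
 h_1=(1-2/\tau)\,2\tau\varphi+1/\tau,\qquad k_1=(1-2/\tau)k_0,\\
 \bar r(x)=\min\{3x^2/2-2,\ \lambda^2+2\ell\}.
\end{gather*}
Then $h_1-k_1'\le1-1/\tau$, which gives \ref{A4}. For large $p$ we have
$1/\tau\le h_1\le\tau$, the functions $|h_1'|$, $|k_1|$ and $|k_1'|$ are at
most $\tau$, and $\bar r$ is $3\lambda$-Lipschitz and bounded by $\tau^2$.
This gives \ref{A2}. Condition \ref{A3} holds once $\lambda^2\ge4\ell+4$,
since $r=x^2-2$ for $|x|<\lambda$ and $r\le\lambda^2+2\ell$ everywhere. Thus
Theorem \ref{thm:constr} applies for large $p$.

For $Y\sim N(0,1)$ we have $\EE[\bar r(Y)]\le-1/2$ and
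$\EE[\log h_1(Y)]\ge D_p-o(1)$. If $\theta$ has $o(p/\tau^2)$ nonzero
coordinates, they change the means of the two averages in \eqref{xi} by
$o(1)$, whatever their sizes. The variances are at most $M^2/p\to0$. Hence
$\Pr(\xi(X)\ge2/M)\to1$ uniformly over such $\theta$.

\medskip
We collect what has been proved.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item In \ref{ca1}, the infimum of $d(\hat\theta)$ over estimators of Type S
that agree with $\hat\theta_{\JS}^+$ on $\|x\|^2\le b$ is
$p^{O(1)}\{b/(a+p)\}^{p/2}$. This remains true if the infimum is restricted to
debiased estimators, or to minimax estimators.

\item In \ref{ca2}, let $\beta>0$.
\begin{enumerate}
\item If $D(G)<\beta$, every sequence of estimators of Type C with
$d(\hat\theta)\le e^{-p\beta}$ satisfies $\|\hat\theta-X\|\to0$ in probability
when the $\theta_i$ are drawn independently from $G$.
\item There are a debiased sequence and a minimax sequence of estimators of
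Type C, both with $d(\hat\theta)\le e^{-p\beta}$, with the following property.
If the empirical distribution of the $\theta_i$ converges weakly to any $G$
such that $D(G)>\beta$ and $t$ improves on $X$ under $G$, then
$\Pr(\hat\theta=t(X))\to1$.
\end{enumerate}

\item In \ref{ca3}, let $\eta>0$ and $s=o(p/\tau^2)$.
\begin{enumerate}
\item Every sequence of estimators of Type C with
$d(\hat\theta)\le e^{-p\eta}(\sqrt{2\pi e}/2\tau)^p$ satisfies
$\|\hat\theta-X\|\to0$ in probability at $\theta=0$.
\item There are a debiased sequence and a minimax sequence of estimators of
Type C, both with $d(\hat\theta)\le e^{p\eta}(\sqrt{2\pi e}/2\tau)^p$, such
that $\Pr(\hat\theta=t(X))\to1$ uniformly over all $\theta$ with at most $s$
nonzero coordinates.
\end{enumerate}
\end{enumerate}
\end{thm}

For the finitely many $p$ not covered by Theorem \ref{thm:constr}, take
$\hat\theta=X$. Part 2(b) also covers independent draws from $G$, since their
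empirical distribution converges almost surely. In Parts 2(a) and 3(a) the
risk reduction is $o(p)$, because it is at most
$2\EE\|X-\theta\|+\EE[\|X-\theta\|^2\one_{\{\|g\|>1\}}]$.

To obtain the oracle property, take $\lambda=\sqrt{2\log p}$ in Part 3(b). Let
$\theta$ have $o(p/\log p)$ nonzero coordinates, each of size at least
$(\alpha+1)\lambda$. The event $\max_i|X_i-\theta_i|\le\lambda$ has
probability tending to one, and on it $t(X_i)=X_i\one_{\{\theta_i\ne0\}}$ for
all $i$. So the minimax estimator of Part 3(b) equals the oracle least squares
estimator with probability tending to one. Its risk is at most $p$ on all of
$\RR^p$, and it never moves an observation with $|x_i|\ge\alpha\lambda$ by
more than $(\log p)^{-p/2}e^{O(p)}$.

\begin{remark}\label{rem:S}
We add three comments on debiased estimators of the form \eqref{phi} with
$0\le\phi\le w$.

First, by \eqref{amos} and \eqref{risk.T}, each of them other than $X$ has
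risk greater than $p$ at \emph{every} $\theta$ with $\|\theta\|^2\ge a+p$.
This is the theorem of \citet{MT} without conditions on $\phi'$. By
\eqref{S.upper}, in \ref{ca1} the bound $a+p$ cannot be lowered to $a+p-6$.

Second, suppose that $\phi$ is Lipschitz, that
$\hat\theta_\phi=\hat\theta^+_{\JS}$ on $\|x\|^2\le b$, and that
$\hat\Delta_g\le\varepsilon'$ almost everywhere. Integrating over
$\|x\|^2\le a$ and using \eqref{energy} gives $\varepsilon'\ge(b/a)^{p/2}/2$
in \ref{ca1}. Thus the usual way of proving minimaxity misses \eqref{rate.S}
by an exponential factor.

Third, for fixed $p$ and $b\ge p$, the least excess has exact order $a^{-p/2}$
as $a\to\infty$. The lower bound is \eqref{lower.2}. For the upper bound take
$\phi=\omega\phi_1$ with $\omega=\min\{1,(a^q-w^q)_+/(a^q-b^q)\}$. Then
$\hat\Delta\le-4\omega'\phi_1\le4p(p-2)b^{q-1}/(a^q-b^q)$.
\end{remark}

\begin{remark}\label{rem:C}
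Theorem \ref{thm:constr} also identifies the parameters at which a minimax
estimator can reproduce SCAD or MCP. In \ref{ca3} there is a minimax sequence
such that, for every $\eta>0$,
\[
 \Pr(\hat\theta=t(X))\to1\quad\text{uniformly on }
 \{\theta:R(\theta,t)\le(1-\eta)p\}.
\]
To see this, put $B=\tau^2$, $M=B^5$, $\beta=B^{-4}$, $\bar r=\bar r_M$, $J=1$
and
\[
 h_1=(1-1/M)(1-\bar r/B^3),\qquad k_1=2(1-1/M)u/B^3 .
\]
For large $p$ we have $|r|\le B$, and \ref{A1}--\ref{A3} hold. Condition
\ref{A4} follows from $\bar r+2u'\ge u^2\ge0$. The function $r$ is
$B$-Lipschitz between its at most six jumps. Hence $\bar r=r$ at distance more
than $2B/M$ from the jumps, and $\int(\bar r-r)=O(B^{-3})$. By \eqref{risk.t}
and Chebyshev's inequality, $p^{-1}\sum_i\bar r(X_i)\le-\eta/2$ with
probability tending to one, uniformly on the set above. Since
$\log h_1\ge-\bar r/B^3-3B^{-4}$, this event implies $\xi(X)\ge2/M$ for large
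$p$, and the claim follows.

This range cannot be extended to parameters with $R(\theta,t)\ge(1+\eta)p$.
Indeed, the loss of $t(X)$ has variance $O(p\tau^4)=o(p^2)$. So an estimator
that equals $t(X)$ with probability tending to one at such parameters has risk
greater than $p$ there for large $p$.
\end{remark}

\end{document}
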